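# Equal replication, partial replication and controls in *A*-optimal block designs

Claude

*Autonomous unpublished manuscript*

*Abstract*: Block designs for $v$ treatments in $b$ blocks of size $k\le v$ are studied under the *A*-criterion, with no restriction on the competing designs. Let $c=(bk-v)/(b-1)$, which is essentially the number of spare plots per block. We prove that, for fixed $\eta>0$ and all large $k\le(2/3-\eta)c^3$, the replication numbers in every *A*-optimal design differ by at most one, whatever $v$ and $b$ may be. The cubic condition is automatic unless the mean replication is very close to one. Hence, for large blocks, *A*-optimal designs are equireplicate whenever the mean replication is an integer, and under the cubic condition partial replication is strictly better than the use of controls. In the other direction, the classical augmented design with $c$ controls is the unique *A*-optimal design if $k\ge(3/2+o(1))c^3$ and $b$ is large. The constants $2/3$ and $3/2$ are both best possible.

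## 1. Introduction

An early generation variety trial has only slightly more plots than test treatments, and one must decide how to use the spare plots. The augmented designs of Federer (1961) give them to a few controls. Partially replicated designs (Cullis et al., 2006) use them instead for second plots of as many test treatments as possible. Bailey (2012) records a question asked by Cullis and Butler in 2010: if the controls are of no interest, can one prove that second replicates are more informative than check plots?

This is the low replication end of an older question, namely, whether an optimal design must replicate its treatments as equally as possible. John and Mitchell (1977) conjectured that optimal designs are found among the regular graph designs, which are equireplicate, whenever these exist. Under the *A*-criterion there are exceptions with block size two (Jones and Eccleston, 1980; see also Johnson and Walters, 2022). Moreover, if the number of plots is the least that permits connectedness, then the *A*-optimal designs have a treatment occurring in every block (Bailey and Cameron, 2013, Section 10). Positive results, such as those of Kiefer (1975) and Cheng (1978), need a highly structured design to exist. For near equality of replication under the *D*-criterion with block size two, see arXiv:2612.25831.

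Our starting point is Mukerjee (2023) who, building on Herzberg and Jarrett (2007) and Haines (2021), bounded the *A*-criteria for augmented designs with given numbers of controls and control plots. Bailey and Mukerjee (2026) obtained bounds for designs with each replication number one or two. In both papers, the kind of replication is fixed in advance. We leave it free and obtain the following results.

(a) If $k$ is large and $k\le(2/3-\eta)c^3$, then every *A*-optimal design is as equally replicated as possible (Theorem 1). This holds for every number of blocks and needs no divisibility or existence assumption. It answers the question of Cullis and Butler affirmatively in this range.

(b) If $k\ge(3/2+o(1))c^3$ and $b$ is large, then the augmented randomized complete block design is exactly and uniquely *A*-optimal among all designs (Theorem 2).

(c) Neither constant can be improved (Examples 1 and 2).

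To give an idea of scale, the partially replicated trial in Subsection 6.2 of Mukerjee (2023) has $(v,b,k)=(264,12,25)$, so that $k/c^3\approx0.71$. Thus the critical values of this ratio do occur in practice. Our lower limits on $k$ and $b$ are not explicit, however, and no claim is made about this particular trial.

Section 2 presents the preliminaries. Sections 3, 4 and 5 deal with (a), (b) and (c), respectively, and Section 6 concludes. Some proofs are given in the appendices.

## 2. Preliminaries

Let $\mathcal D(v,b,k)$ be the class of all connected designs, binary or not, for $v$ treatments in $b\ge2$ blocks of size $k$, where $2\le k\le v$. Put
$$r=bk/v,\qquad m=bk-v,\qquad c=m/(b-1),$$
so that $1\le c\le k$. We assume the additive fixed effects model with uncorrelated errors of unit variance.

Treatments are denoted by $i,t$, blocks by $j,l$, and plots by $\omega$. Let $N=(n_{ij})$ be the incidence matrix and $R=\mathrm{diag}(r_1,\dots,r_v)$ the matrix of replication numbers. Write
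$$C=R-NN^T/k,\qquad \tilde C=kI-N^TR^{-1}N,\qquad H=C^+,\qquad G=\tilde C^+,\qquad T=\mathrm{tr}(H).$$
The average variance of the estimated pairwise contrasts is $2T/(v-1)$, and an *A*-optimal design minimizes $T$ over $\mathcal D(v,b,k)$.

Let $e_i$ and $\tilde e_j$ be the unit vectors of orders $v$ and $b$, let $|\cdot|$ be the Euclidean norm, and let $P=I-1_b1_b^T/b$. Define the probability vectors $p_i=N^Te_i/r_i$ and $q_j=N\tilde e_j/k$. An unreplicated treatment is called a *single*, and the plots of the replicated treatments are called *core plots*. Finally, with $z_i=Pp_i$ and $z=\sum_i(r_i-1)z_i$, put
$$D=\sum_i\Big(1-\frac1{r_i}\Big),\quad \Omega=\frac1v\sum_{i<t}(p_i-p_t)(p_i-p_t)^T,\quad Z_1=\sum_i(r_i-1)z_iz_i^T,\quad Z=Z_1+\frac{zz^T}v .$$

**Proposition 1.** *The matrix $kP-Z$ equals $\Omega+\tilde C$ and so is nonnegative definite (nnd). Moreover,*
$$T=(1-1/v)\sum_i r_i^{-1}+\mathrm{tr}(\Omega G),\tag{1}$$
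$$T=v-b-(1-1/v)D+\mathrm{tr}\{(kP-Z)G\}.\tag{2}$$

It will help to view a design as an electrical network, with a vertex for each treatment and each block, and a unit resistor for each plot. Send a unit current from vertex $x$ to vertex $y$. Let $V(x,y)$ be the effective resistance, and let $S(x,y)$ be the sum of squares of the $v$ treatment potentials about their mean. When $x,y$ are the ends of a plot $\omega$, we write $V(\omega)$ and $S(\omega)$.

The following facts are standard; see Bailey and Cameron (2013, Section 6). The variance of the estimated contrast between $i$ and $t$ is $V(i,t)=(e_i-e_t)^TH(e_i-e_t)$, so that $T=v^{-1}\sum_{i<t}V(i,t)$. Also, $V$ is a metric which does not increase when vertices are identified. Eliminating the block vertices gives
$$S(i,t)=|H(e_i-e_t)|^2\ge\tfrac12V(i,t)^2,\qquad S(i,j)=|H(e_i-q_j)|^2,\qquad S(j,l)=|H(q_j-q_l)|^2.\tag{3}$$
Furthermore,
$$\sum_\omega V(\omega)=v+b-1,\qquad \sum_\omega S(\omega)=T.\tag{4}$$
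The first identity is Foster's formula. The second holds because the matrices $(e_i-q_j)(e_i-q_j)^T$, summed over the plots, give $C$.

**Proposition 2.** *In an A-optimal design, let $\omega$ be a plot with $V(\omega)<1$, and let primes refer to the network with $\omega$ deleted. Put $\kappa=S(\omega)/\{1-V(\omega)\}$ and $\Delta=\max_{i,t}V'(i,t)$. Then, for all $i\ne t$,*

(a) $S'(i,t)\le4\kappa(2+\Delta)$, *and hence* $\Delta^2\le8\kappa(2+\Delta)$;

(b) $S'(i,t)\le(\kappa+2+\Delta)V'(i,t)$;

(c) $\sqrt{S(i,t)}\le\sqrt{S'(i,t)}+\sqrt{\kappa V'(i,t)}$ *and* $V(i,t)\le V'(i,t)\le V(i,t)/\{1-V(\omega)\}$.

Both propositions are proved in Appendix 1.

## 3. Replication numbers in *A*-optimal designs

### 3.1 Main result

**Theorem 1.** *For every $\eta>0$ there is a $k_0(\eta)$ such that, if $k_0(\eta)\le k\le v$ and*
$$k\le(2/3-\eta)c^3,\tag{5}$$
*then the replication numbers in every A-optimal design in $\mathcal D(v,b,k)$ differ by at most one.*

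**Corollary 1.** (a) *There is an absolute constant $k_1$ such that the conclusion of Theorem 1 holds whenever $k_1\le k\le v$ and $r\ge1+2k^{-2/3}$. In particular, if $k_1\le k\le v$ and $r\ge2$ is an integer, then every A-optimal design is equireplicate.*

(b) *Let $r\le2$ and let the hypotheses of Theorem 1 hold. Then every A-optimal design has each replication number one or two. Its average variance for test versus test contrasts is strictly smaller than that of any design, for the same $v$ test treatments in the same blocks, which gives two or more plots to controls.*

*Proof of Corollary 1.* Part (a) follows from $c\ge k(1-1/r)$. For (b), take a design with controls in which the test contrasts are estimable, and give all its control plots to one test treatment. This identifies vertices and so increases no variance. The resulting design lies in $\mathcal D(v,b,k)$. It has a replication number of at least three and, as $r\le2$, also a single. Hence it is not *A*-optimal. □

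Suppose Theorem 1 fails for some $\eta$. Then there is a sequence of *A*-optimal designs satisfying (5), with $k\to\infty$ and $\max r_i-\min r_i\ge2$. Necessarily $c\to\infty$ and $v\to\infty$. Passing to a subsequence, we may assume that $r$ is bounded or that $r\to\infty$. The next two subsections rule out these cases. All $O$- and $o$-terms there are uniform over treatments, blocks and plots.

### 3.2 Case of bounded mean replication

Here implied constants may depend on the bound for $r$. Put
$$h=1+\frac{k}{c\lfloor c\rfloor},\qquad \rho=\max_{j,l}V(j,l),\qquad \sigma=\tfrac12\max_{j,l}S(j,l).$$

**Lemma 1.** $\mathrm{tr}(\Omega G)\le hm$, $\ \sigma=O(h)$ *and* $\rho=O(\sqrt{h/k})$.

The proof is in Appendix 2. By (5),
$$h^{3/2}k^{-1/2}=k/c^3+o(1),\tag{6}$$
and $h/k\to0$. Therefore $\rho\to0$ and $\sigma\rho=O(1)$.

*Step 1: the effect of reassigning plots.* Let $Q=G\Omega G$ and $\|x\|^2=x^TQx$, so that $S(j,l)=\|\tilde e_j-\tilde e_l\|^2$. By convexity, any difference $x$ of two probability vectors satisfies $x^TGx\le\rho$ and $\|x\|^2\le2\sigma$.

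Consider a core plot $\omega$ with treatment $i$ and block $j$. Call the other plots of $i$ its *siblings*, and let $\bar p_\omega$ be the mean of the unit vectors of their blocks. Removing $\omega$ from $i$ subtracts $x_\omega x_\omega^T$ from $\tilde C$, where
$$x_\omega=(1-1/r_i)^{1/2}(\tilde e_j-\bar p_\omega).$$
Adding a plot to a treatment has the reverse effect.

Thus reassigning at most two plots replaces $\tilde C$ by $\tilde C+X$, where $X$ is a signed sum of at most four such terms. As $\rho\to0$, the new design is connected and has $G'=G-GXG+GXGXG-\cdots$. At most four of the $p_i$ change, so $\mathrm{tr}\{(\Omega'-\Omega)G'\}=O(\rho)$. By (1) and optimality,
$$0\le T'-T=\sum_i\Big(\frac1{r_i'}-\frac1{r_i}\Big)-\mathrm{tr}(QX)+\mathrm{tr}(QXGX)+o(1),\tag{7}$$
the error being $O(\rho+\sigma\rho^2+1/v)$. The two traces are $O(\sigma)$ and $O(\sigma\rho)$, respectively.

Move a plot from a most replicated treatment to a least replicated one. Since $\min r_i\le r$, this lowers $\sum r_i^{-1}$ by at least $2/\{r(r+1)(r+2)\}$. So (7) shows that $\sigma$ is bounded away from zero. Consequently,
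$$\mathrm{tr}(QX)\le o(\sigma)\quad\text{for every such reassignment that does not increase }\textstyle\sum r_i^{-1}.\tag{8}$$

*Step 2: every block consists mainly of singles.* Let $\tau$ be the minimum of $\|x_\omega\|^2$ over core plots. Give each plot of treatment $i$ the weight $1-1/r_i$. These weights sum to $m$, and the weighted sum of the $x_\omega x_\omega^T$ is $\tilde C$. Hence
$$\tau\le\mathrm{tr}(\Omega G)/m\le h.\tag{9}$$
Expansion about $p_i$ shows that the mean squared $\|\cdot\|$-distance from the block of $\omega$ to the blocks of its siblings equals $\|x_\omega\|^2$ plus the mean of $\|x_{\omega'}\|^2$ over all plots $\omega'$ of $i$. In particular,
$$\text{this mean squared distance is at least }2\tau.\tag{10}$$

Call a block $j$ *heavy* if it has more than $k^{3/4}$ core plots. Their total weight $w$ then exceeds $k^{3/4}/2$. Choose one of them with probability proportional to its weight, and let $l$ be the block of a uniformly chosen sibling. Then $E(\tilde e_j-\tilde e_l)=\tilde C\tilde e_j/w$, and $\|\tilde C\tilde e_j\|^2=\Omega_{jj}\le k$. Thus
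$$\|E(\tilde e_j-\tilde e_l)\|^2=o(\sigma).\tag{11}$$
The variance $E\|\tilde e_l-E\tilde e_l\|^2$ is half the mean squared distance between two independent copies of $\tilde e_l$, and so is at most $\sigma$. By (10) and (11),
$$2\tau\le\sigma+o(\sigma)\quad\text{if some block is heavy.}\tag{12}$$

Now choose $j,j^*$ with $S(j,j^*)=2\sigma$. We claim that both contain singles. Suppose $j$ does not, so that it is heavy. Expanding the inequality $E\|\tilde e_l-\tilde e_{j^*}\|^2\le\|\tilde e_j-\tilde e_{j^*}\|^2$ about $\tilde e_j$ and using (11) gives $E\|\tilde e_l-\tilde e_j\|^2=o(\sigma)$. So $j$ has a plot $\omega$ with $\|\tilde e_j-\bar p_\omega\|^2=o(\sigma)$. There are two possibilities.

- If $j^*$ contains a single, reassign $\omega$ to it. Then $\mathrm{tr}(QX)=\sigma+o(\sigma)$.
- Otherwise $j^*$ similarly has a plot $\omega^*$ with $\|\tilde e_{j^*}-\bar p_{\omega^*}\|^2=o(\sigma)$. The treatments on $\omega$ and $\omega^*$ differ, since their vectors $p_i$ lie within $o(\sqrt\sigma)$ of $\tilde e_j$ and $\tilde e_{j^*}$, respectively. Interchanging the treatments on these two plots gives $\mathrm{tr}(QX)\ge2\sigma+o(\sigma)$.

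Both contradict (8), which proves the claim.

Give the plot of a single in $j$ to a single in $j^*$, and give a plot attaining $\tau$ to the treatment so freed. By (8), $\sigma\le\tau+o(\sigma)$. So (12) shows that no block is heavy, and (9) gives $\sigma\le\{1+o(1)\}h$.

Each block now has at least $k-k^{3/4}$ singles, and these have the potential of their block when current flows between blocks. Hence $S(j,l)\ge\frac12(k-k^{3/4})V(j,l)^2$, so that $\rho^2\le\{4+o(1)\}\sigma/k$. With (6), this yields
$$\sigma\rho/2\le k/c^3+o(1).\tag{13}$$

*Step 3: a random reassignment.* Some treatment has $s\ge3$ plots. Choose an ordered triple $\omega_1,\omega_2,\omega_3$ of distinct plots among these, uniformly at random. Reassign $\omega_1$ to a single in the block of $\omega_2$, and $\omega_2$ to another single in the block of $\omega_3$.

Let $\Pi$ be the $b\times s$ incidence matrix of blocks versus these $s$ plots. Then $X=\Pi Y\Pi^T$, where
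$$Y=\tfrac12\Lambda-(P_s-P_{s-2}).$$
Here $\Lambda$ is the Laplacian of the path $\omega_1\omega_2\omega_3$, $P_s$ is the centring matrix on all $s$ plots, and $P_{s-2}$ is that on the plots other than $\omega_1,\omega_2$, padded with zeros. We have $Y1_s=0$ and $\mathrm{tr}(Y)=0$. Since $P_s-P_{s-2}$ is a projector of rank two,
$$\beta:=\mathrm{tr}(Y^2)=\frac52+2-\Big(3+\frac1{s-2}\Big)=\frac32-\frac1{s-2}\ \ge\ \frac12 .$$
Permutation symmetry therefore gives $E(Y)=0$ and $E(Y^2)=\beta P_s/(s-1)$. In particular, $E\,\mathrm{tr}(QX)=0$. Also, $\sum r_i^{-1}$ decreases by
$$1-\frac1{s-2}+\frac1s\ \ge\ \frac23\beta .$$

It remains to bound the quadratic term in (7). Let $\Xi$ be the $s\times s$ matrix with zero diagonal whose entry for two distinct plots, in blocks $j$ and $l$, is $2\sigma-S(j,l)\ge0$. By (10), the mean of these entries is at most $2\sigma-2\tau=o(\sigma)$. As bilinear forms on contrasts, $\Pi^TQ\Pi=\sigma I+\Xi/2$.

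Let $f_1,f_2,f_3$ be the columns of $P_s$ indexed by the chosen plots, and put $\hat G=\Pi^TG\Pi$. Since
$$P_s-P_{s-2}=f_1f_1^T+f_2f_2^T+(f_1+f_2)(f_1+f_2)^T/(s-2),$$
the matrix $Y$ is a combination of the $f_af_{a'}^T$ with bounded coefficients. Moreover, $E|f_a^T\Xi f_{a'}|=o(\sigma)$ and $|f_a^T\hat Gf_{a'}|\le\rho$. Therefore
$$E\,\mathrm{tr}(QXGX)=\sigma\beta\,\frac{\mathrm{tr}(\hat GP_s)}{s-1}+o(\sigma\rho)\le\frac{\beta\sigma\rho}2+o(1),$$
because $\mathrm{tr}(\hat GP_s)/(s-1)$ is half the mean resistance between the blocks of two distinct plots. Taking expectations in (7), and using (13) and (5), we get
$$0\le\beta(k/c^3-2/3)+o(1)\le-\eta/2+o(1),$$
a contradiction.

### 3.3 Case of large mean replication

Now let $r\to\infty$. The gain from equalizing two replication numbers can be as small as order $r^{-3}$, so a finer comparison is needed. We redistribute all the plots of two treatments at once.

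*Step 1: initial estimates.* By (4), the mean of $V(\omega)$ tends to zero. So some plot has $V(\omega)\le\frac12$ and $S(\omega)\le2T/(vr)$. For this plot, $\kappa\le2\Delta/r$, because $T\le v\Delta/2$. Proposition 2(a) then gives $\Delta=O(1/r)$, and parts (a) and (c) give $V(i,t)=O(1/r)$ and $S(i,t)=O(1/r^2)$ for all $i,t$. By convexity, every difference $a$ of two probability vectors satisfies
$$a^THa=O(1/r),\qquad |Ha|^2=O(1/r^2).\tag{14}$$

Fix $i\ne t$, and put
$$u=e_i-e_t,\qquad e_0=\tfrac12(e_i+e_t)-1_v/v,\qquad x_j=n_{ij}-n_{tj},\qquad \gamma=S(i,t)/V(i,t).$$
Let $U$ be the orthogonal complement of $\{u,1_v\}$, and let $a_j$ be the projection of $e_0-q_j$ on $U$. The projection of $Cu$ on $U$ is $y=\sum_jx_ja_j$, and $u^TCu=r_i+r_t-\sum_jx_j^2/k$. The compression of $C$ to $U$ has inverse $K=H-Huu^TH/V(i,t)$, which annihilates $u$ and $1_v$. Partitioned inversion gives
$$\gamma=T-\mathrm{tr}(K)=\frac{2+|Ky|^2}{r_i+r_t-\sum_jx_j^2/k-y^TKy}.$$

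Redistributing the plots of $i$ and $t$ between these two treatments leaves $K$ and the $a_j$ unchanged. It replaces each $x_j$ by an arbitrary integer of the same parity and of modulus at most $n_{ij}+n_{tj}$. The denominator above remains nonnegative, and it vanishes exactly when connectedness is lost. Hence, by optimality and with $\gamma$ held fixed, the actual $x$ minimizes
$$\Phi(x)=y^T(K^2+\gamma K)y+(\gamma/k)\sum_jx_j^2\tag{15}$$
over all these choices, and the minimum equals $\gamma(r_i+r_t)-2$.

By the Cauchy–Schwarz inequality, for every vector $a$,
$$a^T(K^2+\gamma K)a\le2|Ha|^2+3\gamma\,a^THa.\tag{16}$$
Replace the even $x_j$ by zero and the odd ones by independent random signs. Then (14)–(16) give
$$\gamma\{1-o(1)\}\le2/(r_i+r_t)+O(r^{-2}).$$
On the other hand, $\gamma\ge V(i,t)/2\ge(r_i^{-1}+r_t^{-1})/2$. If $t$ is a least replicated treatment, then $\gamma\ge1/(2r)$, and these two inequalities force $r_i/r_t\to1$ for every $i$. Applying them again to arbitrary pairs, we obtain
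$$r_i/r\to1,\qquad r\gamma\to1,\qquad \theta_{it}:=rV(i,t)/2\to1 .$$

Put $W=rH$. In this subsection, write $\langle a,a'\rangle=r^2a^T(K^2+\gamma K)a'$ and $\|a\|^2=\langle a,a\rangle$. As $R-C$ is nnd, the positive eigenvalues of $W$ and $rK$ are at least $1-o(1)$. With (16), this gives
$$\|a\|=O(|Wa|)\ \text{ for all }a,\qquad |a|+|rKa|=O(\|a\|)\ \text{ for }a\in U.\tag{17}$$

*Step 2: balancing.* Let $n=\min(r,v)$, $\mu=\max_j|Wq_j|$ and $B=1+n\mu^2$. We claim that, for every pair $i,t$,
$$\|y\|^2=O(B),\qquad \sum_j(x_j^2-|x_j|)=O(kB/r).\tag{18}$$

Pair off the blocks with odd $x_j$. At most one block is left over, and it has $\|a_j\|=O(1)$. The pairs give $O(r)$ differences $d_1,d_2,\dots$ of the form $a_j-a_l$, each of norm $O(\mu)$. As in Beck and Fiala (1981), take an extreme point of the set of vectors $(\zeta_1,\zeta_2,\dots)$ with entries in $[-1,1]$ and $\sum\zeta_sd_s=0$. At most $v$, and hence $O(n)$, of its entries differ from $\pm1$. Rounding these independently and without bias shows that some choice of signs has $\|\sum\pm d_s\|^2=O(n\mu^2)$. So there is a competitor in (15) with entries $0,\pm1$ whose $y$-vector has squared norm $O(B)$. Comparison with this competitor proves (18).

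Next, $Ky=KCu=u-2Hu/V(i,t)$. By (17) and (18),
$$Wu=\theta_{it}u+O(\sqrt B/r),\tag{19}$$
where vector error terms refer to the Euclidean norm. Set $\theta_{ii}=1$, let $\theta_i$ be the mean of $\theta_{it}$ over $t$, and put
$$\varepsilon=\sqrt B/r+v^{-1/2}\max_{i,t}|\theta_{it}-1|.$$
Averaging (19) over $t$ gives
$$We_i=\theta_i(e_i-1_v/v)+O(\varepsilon).\tag{20}$$

It follows that $|Wq_j|=O(|q_j|+\varepsilon)$, where $|q_j|^2\le\max_in_{ij}/k$. If $n_{ij}\ge2$, then block $j$ omits some treatment $t$, because $k\le v$. Applying (18) to this pair shows that always
$$n_{ij}=O(1+\sqrt{kB/r}).\tag{21}$$
Since $B/r\le1/r+\mu^2$, we get $\mu^2=O(1/k+1/r+\mu/\sqrt k+\mu^2/r)$. Hence
$$\mu^2=O\Big(\frac1k+\frac1r\Big),\quad B=O\Big(1+\frac nk\Big),\quad \mu^2B=O\Big(\frac1k+\frac1r+\frac n{k^2}\Big),\quad \varepsilon\sqrt B\to0.\tag{22}$$

Comparison of (19) and (20) gives $\theta_i-\theta_t=O(\varepsilon)$, so $We_0=\theta_ie_0+O(\varepsilon)$. As $u^Te_0=0$, also $rKe_0=\theta_ie_0+O(\varepsilon)$. Now $|e_0|^2\to\frac12$ and $2e_0^Ty=C_{ii}-C_{tt}$. So (17), (18) and (22) yield
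$$\|e_0\|^2=1+o(1),\qquad \langle e_0,y\rangle=\{1+o(1)\}(C_{ii}-C_{tt})+o(1).\tag{23}$$
Since $\|a_j-e_0\|=O(\mu)$, every $\langle a_j,a_l\rangle$ equals $1+o(1)$. If $x_j>0$, then replacing $x_j$ by $x_j-2$ does not increase $\sum x_j^2$, so it cannot decrease $\|y\|$. Thus
$$\langle a_j,y\rangle\le\|a_j\|^2=1+o(1)\qquad\text{whenever }x_j>0.\tag{24}$$

*Step 3: $C_{ii}=(1-1/k)r_i+o(1)$ for every $i$.* We must show that $\sum_jn_{ij}(n_{ij}-1)=o(k)$. If $r\le k^{3/4}$, then $B=O(1)$, and (21) bounds this sum by $O(\sqrt{kr})=o(k)$.

If $r>k^{3/4}$, we show that the design is binary. Otherwise there are $i,t,j$ with $x_j\ge2$. By (24), the $x_l$ cannot all be nonnegative. Take $x_l<0$, and replace $(x_j,x_l)$ by $(x_j-2,x_l+2)$. The second term of $r^2\Phi$ falls by at least $\{4+o(1)\}r/k$. The first term changes by $O(\mu\sqrt B)$, which is $o(r/k)$ by (22). This contradicts minimality.

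*Step 4: conclusion.* Choose $i,t$ with $\delta=r_i-r_t\ge2$. By (23) and Step 3, $\langle e_0,y\rangle=\{1+o(1)\}\delta$. Hence (24) gives, eventually,
$$\langle q_j,y\rangle\ge\delta/3\qquad\text{whenever }x_j>0.\tag{25}$$
The left side is $O(\mu\sqrt B)$, so (22) shows that $n/k^2$ is bounded away from zero. Therefore the design is binary, $B=O(n/k)$ and $\mu\sqrt B=O(\sqrt n/k)$.

Let $g=\sum_jn_{ij}q_j=r_ie_i-Ce_i$. By (20),
$$Wg=r_iWe_i-r(e_i-1_v/v)=(r_i-r/\theta_i)We_i+O(r\varepsilon).$$
Thus $g=o(r)e_i+g'$ with $|Wg'|=O(r\varepsilon)$. Since $\langle e_i,y\rangle=\langle e_0,y\rangle$, it follows that
$$\langle g,y\rangle=o(r\delta)+O(r\varepsilon\sqrt B)=o(r\delta).\tag{26}$$

Let $\lambda$ be the number of blocks containing both $i$ and $t$. The $t$th entry of $g'$ is $\lambda/k$, the mean of its entries is $O(r/v)$, and after centring it has Euclidean norm $O(r\varepsilon)$. Hence
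$$\lambda/r=O(k/v+k\varepsilon)=O(\sqrt{k/r})+o(k/\sqrt v)=o(k/\sqrt n).$$
So $\lambda=o(r)$, and these $\lambda$ blocks contribute $O(\lambda\mu\sqrt B)=o(r)$ to $\langle g,y\rangle$. By (25), the other blocks containing $i$ contribute at least $(r_i-\lambda)\delta/3$. This contradicts (26) and completes the proof of Theorem 1. □

## 4. *A*-optimality of augmented designs

For an integer $c$, let $d_c$ be the design in which $c$ treatments occur once in every block and all other plots carry singles. It has $v=c+b(k-c)$ treatments, all of which enter the *A*-criterion.

**Theorem 2.** *There is an absolute constant $K_0$ with the following property. For every positive integer $c$ there is a $b_0(c)$ such that, if*
$$k\ge\tfrac32c^3+K_0c^{5/2},\qquad b\ge b_0(c),\qquad v=c+b(k-c),$$
*then $d_c$ is the only A-optimal design in $\mathcal D(v,b,k)$, up to relabelling.*

In this section, put
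$$\varepsilon=18+\sqrt c,\qquad c'=c+\varepsilon,\qquad \beta=\frac{2(c'-9)}{3c'^2}<\frac1{28},\qquad \psi(\theta)=\frac{(\theta-c)^2}{\theta+\varepsilon},\qquad \phi(\delta)=\min(\delta^2,|\delta|).$$
The next lemma is proved in Appendix 3.

**Lemma 2.** (a) *Let $J$ be a set of blocks and $F$ a set of replicated treatments whose plots all lie in $J$. Put $\delta_j=\tilde C_{jj}-c$ and $\alpha_j=\sum_{i\in F}n_{ij}(r_i-n_{ij})/r_i^2$. Then the principal submatrix $\tilde C_J$ satisfies*
$$\mathrm{tr}\,\psi(\tilde C_J)\ge\tfrac32\beta\sum_{j\in J}\{\phi(\delta_j)+\alpha_j\}.$$

(b) *Let $y_1,\dots,y_s\in[0,\frac12]$ and $\alpha=\sum y_a(1-y_a)$, and suppose that $\delta+\sum y_a$ is an integer. Then $\phi(\delta)+\alpha\ge\frac23(\delta^++\alpha)$, where $\delta^+=\max(\delta,0)$.*

*Proof of Theorem 2.* For any design in the class, put
$$\xi=D-m/b,\qquad \nu_j=\sum_in_{ij}(n_{ij}-1)/r_i,\qquad \nu=\sum_j\nu_j=m-\mathrm{tr}(\tilde C).$$
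Direct calculation gives $0\le\mathrm{tr}(Z_1)\le\xi+\nu$. Since $|z|^2\le m\,\mathrm{tr}(Z_1)$ and $m\le v$, we also have $\mathrm{tr}(Z)\le2\,\mathrm{tr}(Z_1)$. For $d_c$ itself, $\tilde C=cP$, $Z=0$ and $\xi=0$.

Let $M=\tilde C+c(I-P)$, so that $\mathrm{tr}(M)=cb-\nu$. The function $\chi(\theta)=\{2c-\theta+\psi(\theta)\}/c^2$ is at most $1/\theta$ for $\theta>0$. It is also decreasing, and so at most $\chi_0=2/c+1/\varepsilon$. Both $Z$ and $kI-Z$ are nnd. Hence
$$\mathrm{tr}\{(kP-Z)G\}+k/c=\mathrm{tr}\{(kI-Z)M^{-1}\}\ge k\,\mathrm{tr}\,\chi(M)-\chi_0\,\mathrm{tr}(Z).$$
By (2), it follows that
$$T-T(d_c)\ge(k/c^2)\{\nu+\mathrm{tr}\,\psi(M)\}-(1+2\chi_0)(\xi+\nu).$$
Now $c^2(1+2\chi_0)/\beta=\frac32c^3+O(c^{5/2})$. So, for a suitable $K_0$, there is a $\beta'<\beta$, depending only on $c$, such that $T\le T(d_c)$ implies
$$\nu+\mathrm{tr}\,\psi(M)\le\beta'(\xi+\nu).\tag{27}$$

Fix $c$, and suppose that (27) holds for a sequence of designs other than $d_c$, with $b\to\infty$. The block size may vary along the sequence. From (27), $0\le\nu\le\xi$. If $\xi=0$, then the design is binary and $Z_1=0$, so it is $d_c$. Hence $\xi>0$.

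First suppose that $D\to\infty$ along a subsequence. Apply Lemma 2(a) to all blocks and all replicated treatments. We have $\sum\alpha_j\ge D-\nu/2$ and $\mathrm{tr}\,\psi(M)=\mathrm{tr}\,\psi(\tilde C)-c^2/\varepsilon$. So the left side of (27) is at least $\frac32\beta(\xi+\nu)-O(1)$, which is impossible.

Thus $D$ is bounded, and so are $\nu$ and the number of replicated treatments. Along a subsequence, these treatments split into a set $F$ with fixed replication numbers and a set $L$, of fixed size, with replication numbers tending to infinity. Define
$$\delta_j'=\sum_{i\in L}n_{ij}+\sum_{i\in F}n_{ij}\Big(1-\frac1{r_i}\Big)-c,\qquad \alpha_j'=\sum_{i\in F}\frac{n_{ij}}{r_i}\Big(1-\frac1{r_i}\Big).$$
For $i\in L$, the inequality $n_{ij}(n_{ij}-1)\le\nu r_i$ gives $n_{ij}/r_i\to0$ uniformly in $j$. Therefore
$$\delta_j=\delta_j'-\nu_j+o(1),\qquad \alpha_j\ge\alpha_j'-\nu_j/2,\qquad \sum_j\delta_j'=|L|-c,\qquad \xi=|L|-c+\sum_j\alpha_j'+o(1).$$

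Let $J$ consist of all blocks meeting $F$, together with $|L|$ other blocks having $\delta_j'>0$, or all such blocks if there are fewer. For these other blocks $\delta_j'$ is an integer. Hence $|J|$ is bounded and $\sum_{j\in J}(\delta_j')^+\ge|L|-c$.

The function $\psi$ is nonnegative, convex and Lipschitz on $[0,\infty)$. Jensen's inequality, applied to the eigenvectors of $M_J$, gives
$$\mathrm{tr}\,\psi(M)\ge\mathrm{tr}\,\psi(M_J)=\mathrm{tr}\,\psi(\tilde C_J)+o(1).$$
Use Lemma 2(a), note that $\phi$ has Lipschitz constant 2, and apply Lemma 2(b) to each $(\delta_j',\alpha_j')$. This gives
$$\nu+\mathrm{tr}\,\psi(M)\ge\nu+\tfrac32\beta\big(\tfrac23\xi-\tfrac52\nu\big)-o(1)\ge\beta(\xi+\nu)-o(1).$$

By (27), $\xi+\nu\to0$, and so $\mathrm{tr}(Z_1)\to0$. Each member of $F$ contributes at least $\frac12-o(1)$ to this trace. Thus $F$ is empty and $|L|=c$. The $c$ replicated treatments then have $cb$ plots in all, so $D\le c(1-1/b)=m/b$ by concavity. This contradicts $\xi>0$. □

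## 5. Sharpness of the constants

**Example 1.** The constant $2/3$ in Theorem 1 cannot be increased. Fix $\lambda>2/3$, and take $b=3$, $c\equiv1\pmod 3$, $k=\lfloor\lambda c^3\rfloor$ and $v=3k-2c$, with $c\to\infty$. Let $d^*$ have one treatment in all three blocks, $(2c-2)/3$ twice replicated treatments on each pair of blocks, and singles elsewhere. It has $\tilde C=cP$ and $D=c-\frac13$.

Suppose that a design with each replication number one or two has $T\le T(d^*)$. For this design, $D=c$ and $\mathrm{tr}(Z)\le4c$. So (2) gives $\mathrm{tr}(G)\le2/c+O(c^{-3})$. With $E=cP-\tilde C$, this says that
$$\mathrm{tr}(E)+\mathrm{tr}(EGE)=O(1/c).$$
Here $\mathrm{tr}(E)$ counts the treatments repeated within a block, and the eigenvalues of $\tilde C$ are at most $2c$. Hence the design is binary, $E=O(1)$ and $G=P/c+O(c^{-2})$.

The three block intersection numbers sum to $2c\equiv2\pmod3$, and $\mathrm{tr}(E^2)$ is $3/4$ of their corrected sum of squares. Thus $\mathrm{tr}(E^2)\ge\frac12$. Both designs have $\mathrm{tr}(Z)=c/3+O(1)$, so (2) yields
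$$T-T(d^*)=(k/c^3)\,\mathrm{tr}(E^2)-\tfrac13+o(1)\ge\tfrac12\lambda-\tfrac13+o(1)>0,$$
a contradiction. So, for large $c$, every *A*-optimal design has both a single and a treatment with at least three plots. □

**Example 2.** The constant $3/2$ in Theorem 2 cannot be reduced. Fix $k>c\ge2$, and let $b$ be a large multiple of $c+1$. Split the blocks into $c+1$ equal classes. Take $c+1$ controls, omit a different one from each class, and place the remaining $c$ controls once in each block. Put one further treatment in two blocks of the same class, and fill up with singles.

This design has the same $v,b,k$ as $d_c$, and $D-m/b\to\frac32$ as $b\to\infty$. The positive eigenvalues of its $\tilde C$ are $c-1/c$ with multiplicity $c$, $c+1$ with multiplicity one, and otherwise $c$. Hence $\mathrm{tr}(G)=(b-1)/c+1/(c^3-c)$, and (2) gives
$$T-T(d_c)\le\frac k{c^3-c}-\frac32+o(1).$$
So $d_c$ is not *A*-optimal for such $b$ if $k<\frac32(c^3-c)$. □

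## 6. Concluding remarks

For large blocks, an *A*-optimal design can have replication numbers differing by two or more only when the number of spare plots per block is at most about $(3k/2)^{1/3}$. Under the hypotheses of Theorem 1 with $r\le2$, the restriction to one or two replications in Bailey and Mukerjee (2026) therefore costs nothing, and their lower bound on the *A*-criterion holds over all designs. Applied to the subdesign for the controls, Theorem 1 also justifies, under the control versus control criterion and for large block size, the nearly equireplicate choices in Mukerjee (2023).

Several questions remain. Our proofs do not give values of $k_0$ and $b_0$ of practical size. They do not identify the optimal designs when $k/c^3$ lies between $2/3$ and $3/2$. Also, Theorem 1 determines the replication numbers but not the arrangement within blocks. Analogues for the *MV*-criterion and for row-column designs would be of interest.

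## Appendix 1: Proofs of Propositions 1 and 2

*Proposition 1.* Eliminating the treatments from the normal equations gives
$$V(i,t)=r_i^{-1}+r_t^{-1}+(p_i-p_t)^TG(p_i-p_t),$$
and summation yields (1). Next, $\sum r_iz_i=0$ and $\sum r_iz_iz_i^T=kP-\tilde C$. Thus $z=-\sum z_i$ and $\Omega=\sum z_iz_i^T-zz^T/v=kP-Z-\tilde C$. As $\mathrm{tr}(\tilde CG)=b-1$ and $\sum r_i^{-1}=v-D$, (2) follows. □

*Proposition 2.* We use the rank one update formulae familiar from exchange algorithms (Fedorov, 1972). Since $V(\omega)<1$, deleting $\omega$ keeps the network connected. It gives $H'=H+ww^T$, where $|w|^2=\kappa$ and, by the Cauchy–Schwarz inequality,
$$\{w^T(e_i-e_t)\}^2=V'(i,t)-V(i,t)\le V(i,t)V(\omega)/\{1-V(\omega)\}.$$
This proves (c), and shows that the deletion raises $T$ by $\kappa$.

Let $j$ be the block of $\omega$. It contains another plot, so $V'(i,j)\le1+\Delta$ for every $i$. Restoring $\omega$ with treatment $i$ lowers the criterion by $S'(i,j)/\{1+V'(i,j)\}$. Optimality therefore gives $S'(i,j)\le\kappa(2+\Delta)$. The triangle inequality for $\sqrt{S'}$ and the bound $S'(i,t)\ge V'(i,t)^2/2$ now give (a).

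For (b), we adapt a device of Johnson and Walters (2022, Lemma 5). After deleting $\omega$, identify the vertices $i$ and $t$. If both are still counted as treatments, the criterion becomes $T+\kappa-S'(i,t)/V'(i,t)$. Now give all their plots to $i$, and give $\omega$ to $t$. The resulting design lies in $\mathcal D(v,b,k)$. Only the $v-1$ resistances involving $t$ change, and each is now at most $2+\Delta$. So the criterion rises by at most $2+\Delta$, and optimality gives (b). □

## Appendix 2: Proof of Lemma 1

Start with the augmented design having $\lfloor c\rfloor$ controls in every block, and merge treatments until $v$ remain. Merging adds an nnd matrix to $\tilde C$. So, by (2), an optimal design has
$$T\le v-b+k(b-1)/\lfloor c\rfloor=v-b+(h-1)m.\tag{A.1}$$
As $D\le m$, (1) gives $\mathrm{tr}(\Omega G)\le hm$.

Call a plot $\omega$ *good* if $V(\omega)\le0.9$. For such a plot, $\Delta\ge1/\min r_i\ge1/r$, so Proposition 2(a) gives $2+\Delta=O(\kappa)$. By parts (b) and (c), there is a constant $K_1$ such that
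$$S(i,t)\le K_1S(\omega)V(i,t)\qquad\text{for all }i,t\text{ and all good }\omega.\tag{A.2}$$
In particular, $S(\omega)>0$ for good $\omega$.

Let there be $v_2\le m$ replicated treatments, and hence $m+v_2$ core plots. The plot of a single has $V(\omega)=1$ and $S(\omega)=1-1/v$. By (4), the mean of $V(\omega)$ over core plots is $(v_2+b-1)/(m+v_2)\le\frac12+\frac1c$. So eventually at least a third of them are good. By (4) and (A.1), the sum of $S(\omega)$ over core plots is at most $hm$. Some good plot thus has $S(\omega)\le3h$. Since $V(i,t)\le2+\rho$, (3), (A.2) and convexity give
$$2\sigma\le\max_{i,t}S(i,t)=O\{h(2+\rho)\}.\tag{A.3}$$

Next, let $\ell$ be the mean of $V(\omega)$ over the plots of a given block. By (3), (A.2), convexity and the triangle inequality for $V$, the mean of $S(\omega)$ over this block is at most $2K_1\ell S(\omega_0)$, for any good $\omega_0$. If $\ell\le\frac14$, then at least half of the plots in the block are good. Choosing $\omega_0$ to minimize $S$ among them gives $\ell\ge1/(4K_1)$. Now a plot of treatment $i$ in block $j$ has $V(\omega)\le1/n_{ij}$, so $k\ell$ is at most the number of distinct treatments in the block. Hence every block has at least $ak$ distinct treatments, for a constant $a>0$.

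Finally, send a unit current between blocks $j,l$ with $V(j,l)=\rho$. The potential drops along the plots of $j$ are nonnegative and sum to one. So at least $ak/2$ treatments have potential within $2/(ak)$ of that of $j$, and the same holds for $l$. Therefore either $\rho\le4/(ak)$ or
$$2\sigma\ge S(j,l)\ge\tfrac14ak\{\rho-4/(ak)\}^2 .$$
As $h/k\to0$, comparison with (A.3) gives $\rho=O(\sqrt{h/k})$, and then $\sigma=O(h)$. □

## Appendix 3: Proof of Lemma 2

(a) The matrix $\tilde C_J+\varepsilon I$ is strictly diagonally dominant, with diagonal entries $d_j=c'+\delta_j$ and nonpositive off-diagonal entries. The Neumann series for its inverse thus has nonnegative terms, and
$$\mathrm{tr}\{(\tilde C_J+\varepsilon I)^{-1}\}\ge\sum_j\frac1{d_j}+\sum_{j\ne l}\frac{\tilde C_{jl}^2}{d_j^2d_l}.$$
For $j\ne l$, we have $\tilde C_{jl}^2\ge\sum_{i\in F}n_{ij}n_{il}/r_i^2$. These lower bounds are symmetric in $j,l$ and sum over $l\neq j$ to $\alpha_j$. With $\pi_j=\delta_j^+/d_j$, we also have $c'^3/(d_j^2d_l)\ge1-2\pi_j-\pi_l$. Since $\psi(\theta)=\theta+\varepsilon-2c'+c'^2/(\theta+\varepsilon)$, it follows that
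$$c'\,\mathrm{tr}\,\psi(\tilde C_J)\ge\sum_{j\in J}\Big\{\frac{c'\delta_j^2}{d_j}+\alpha_j(1-3\pi_j)\Big\}.$$

It suffices to show that each summand is at least $(1-9/c')\{\phi(\delta_j)+\alpha_j\}$. If $\delta_j\le3$, this follows from $\pi_j\le3/c'$ and $c'/d_j\ge1-\pi_j$. If $\delta_j>3$, then $\alpha_j\le\tilde C_{jj}/2\le d_j/2$ and $c'\delta_j/d_j\ge3-9/c'$. So the summand is at least $(3/2-9/c')\delta_j+\alpha_j$, which is enough.

(b) The claim is immediate unless $0<\delta<\frac23$. In that case $\sum y_a\ge1-\delta$, and we need $\delta^2-\frac23\delta+\frac13\alpha\ge0$. The function $y(1-y)$ is concave and increasing on $[0,\frac12]$.

- If $\delta\ge\frac12$, then $\alpha\ge\delta(1-\delta)$, and the expression is at least $\delta(2\delta-1)/3\ge0$.
- If $\delta<\frac12$, then $\alpha\ge\frac14+(\frac12-\delta)(\frac12+\delta)$, and the expression is at least $\frac23(\delta-\frac12)^2\ge0$. □
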